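# Population Ranks under Multivariate Symmetry: An Elementary Proof via Comparison of Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sen (2023) used optimal transport to extend the sign and Wilcoxon signed-rank tests to symmetry under a compact group of orthogonal matrices. Their consistency and efficiency results rest on one theorem, which constructs the population rank and signed-rank maps and characterizes them without moment assumptions. Their proof invokes McCann's uniqueness theorem and Kantorovich duality. We prove the full theorem without quoting any result from optimal transport. The key observation is that the cost cancels when the potentials of two cyclically monotone couplings are subtracted. A single truncation then gives both uniqueness statements and optimality. The optimality statement holds whenever the minimal cost is finite.

## 1 Introduction

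The large-sample theory of Wilcoxon's signed-rank test [17] begins by replacing ranks with their population versions. For a continuous real random variable $X$, the population absolute rank of $x$ is $F_{|X|}(|x|)$, and its signed-rank is $\mathrm{sign}(x)F_{|X|}(|x|)$. The latter is odd and nondecreasing in $x$, so it is the derivative of an even convex function.

Huang and Sen [8] showed that this picture survives in $\mathbb R^p$, with $\{\pm1\}$ replaced by any compact subgroup $\mathcal G$ of the orthogonal group $\mathrm O(p)$. Their rank map transports the data distribution to a reference distribution, the cost being the squared distance between orbits. Their main theorem [8, Theorem 2.1] says that this map exists and is unique, and that the corresponding signed-rank map is the gradient of an invariant convex function. Their consistency criterion, Hájek representation and efficiency formulas are all written in terms of this gradient.

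The hard part is uniqueness. Without moments every coupling may have infinite cost, so couplings cannot be compared by their costs. The proof in [8] symmetrizes both distributions, applies McCann's theorem [10], and returns to the original distribution through an absolute continuity lemma. McCann's theorem is itself the case $\mathcal G=\{I\}$. One may therefore ask whether a direct argument treats all groups at once, including the trivial one.

We give such an argument. It keeps from [8] two short classical constructions, which produce a cyclically monotone coupling and a potential for it. Both are proved below. The simplifications are as follows.

1. **Uniqueness.** An elementary comparison principle (Proposition 2.1) replaces McCann's theorem and the absolute continuity lemma [8, Lemma B.3]. Uniqueness of the rank map no longer involves symmetrization.
2. **Optimality.** The same principle replaces Kantorovich duality [16, Theorem 5.10].
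3. **Identification of the map.** The vanishing of a gradient at a minimum replaces the subdifferential formula for a supremum of convex functions. Measurability is checked directly, in place of an appeal to the proof of [16, Theorem 5.30].

### 1.1 Literature Review

**Transport without moments.** McCann [10] obtained existence by taking limits of finite matchings, and uniqueness by refining a geometric argument of Aleksandrov [1]. His approach was adapted to general costs by Figalli [4] and to infinite measures by Reber et al. [11]. The potential of a cyclically monotone set is due to Rockafellar (see [12, Section 24]); for general costs see Rüschendorf [13]. Appendix C reproduces McCann's limiting argument and Rockafellar's construction, as does [8, Appendix C].

**Transport and group actions.** Galaz-García et al. [5] relate transport on a quotient space to transport between invariant measures with finite moments; see also Gomes and Rodrigues [6]. The theorem proved here is restated in the review [9, Theorem 4.1], and we know of no proof other than that of [8]. We take two ideas from [8]: potentials for the orbit cost are convex and invariant, and invariance of Haar measure gives the push-forward property in part (ii) below. For transport-based ranks without a group, see Hallin et al. [7].

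**Sums of non-integrable functions.** Simons [15] showed that $\mathbb E(U+V)$, when defined, depends only on the marginal laws of $U$ and $V$. Schachermayer and Teichmann [14] and Beiglböck and Schachermayer [2, Lemma 1.1] use this fact, by way of truncation, to handle non-integrable potentials. The closest earlier result to our comparison principle is [2, Proposition 2.2], which assumes finite cost. The truncation, and part (b) of our Proposition 2.1, belong to this line of work. Our contribution is to apply the truncation to the *difference* of two potentials, where no finiteness is needed. We have not seen this route to uniqueness in print, though it may be known to specialists.

### 1.2 Organization of the Paper

Section 2 states the theorem and the comparison principle. Appendix A contains two side remarks, which the proof does not use. The proofs are in Appendix B, and the two classical constructions are in Appendix C.

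## 2 Population Ranks and Signed-ranks

### 2.1 Preliminaries

Fix a compact subgroup $\mathcal G$ of $\mathrm O(p)$. For $x,y\in\mathbb R^p$ put
$$
b(x,y):=\max_{Q\in\mathcal G}x^\top Qy,\qquad c(x,y):=\min_{Q\in\mathcal G}\|Q^\top x-y\|^2=\|x\|^2+\|y\|^2-2b(x,y).
$$
The same matrices $Q$ attain the maximum and the minimum. The function $b$ is continuous, and $b(\cdot,y)$ is convex and $\mathcal G$-invariant.

We write $\Pi(\mu,\nu)$ for the set of couplings of two Borel probability measures $\mu,\nu$ on $\mathbb R^p$, and $F\#\mu$ for the image of $\mu$ under a map $F$.

**Definition 2.1** (Cyclical monotonicity). A set $\Gamma\subset\mathbb R^p\times\mathbb R^p$ is *$c$-cyclically monotone* if $\sum_i c(x_i,y_i)\le\sum_i c(x_i,y_{i+1})$ for every finite list $(x_1,y_1),\dots,(x_N,y_N)$ in $\Gamma$, with indices read modulo $N$. Equivalently,
$$
\sum_{i=1}^N b(x_i,y_{i+1})\le\sum_{i=1}^N b(x_i,y_i).\tag{2.1}
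$$

Beyond basic measure theory and Haar measure, we use only the following textbook facts.

**(F1)** Every Borel probability measure on $\mathbb R^p$ is a weak limit of measures $n^{-1}\sum_{i=1}^n\delta_{x_i}$. On Euclidean space, a weakly convergent sequence of probability measures is tight, and a tight sequence has a weakly convergent subsequence [3, Chapters 9 and 11].

**(F2)** Let $\psi:\mathbb R^p\to(-\infty,\infty]$ be convex. Let $D_\psi$ be the set of interior points of $\{\psi<\infty\}$ at which $\psi$ is differentiable. Then $D_\psi$ is Borel, $\nabla\psi$ is continuous on $D_\psi$, and $\{\psi<\infty\}\setminus D_\psi$ is Lebesgue null. Passing to the lower semicontinuous (l.s.c.) hull leaves $\psi$ unchanged in the interior of $\{\psi<\infty\}$. See [12, Theorem 7.4 and Section 25], and recall that the boundary of a convex set is null.

### 2.2 The Main Theorem

The reference distribution $\nu$ must use at most one point of each orbit.

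**Assumption 1.** Some Borel set $B$ with $\nu(B)=1$ contains no two points of the same $\mathcal G$-orbit.

**Definition 2.2** (Quotient map). Under Assumption 1, let $\mathcal GB:=\{Qy:Q\in\mathcal G,\ y\in B\}$, and define $q:\mathcal GB\to B$ by $q(Qy):=y$.

The following is [8, Theorem 2.1], with a weaker hypothesis in (v). It is proved in Appendix B.2.

**Theorem 2.1** (Population rank and signed-rank maps). *Let $X\sim\mu$, where $\mu$ has a Lebesgue density, and let $\nu$ satisfy Assumption 1. Exactly one $\pi\in\Pi(\mu,\nu)$ has $c$-cyclically monotone support. It is the law of $(X,R(X))$ for a Borel map $R:\mathbb R^p\to\mathbb R^p$, which is unique $\mu$-a.e. Moreover, there is an l.s.c. convex function $\psi:\mathbb R^p\to(-\infty,\infty]$ such that the following hold.*

*(i) $R(x)=q(\nabla\psi(x))$ for $\mu$-a.e. $x$.*

*(ii) Let $H\sim\nu$, let $S$ be uniform on $\mathcal G$ and independent of $X$ and $H$, and write $\mu_S,\nu_S$ for the laws of $SX,SH$. Then $\nabla\psi\#\mu_S=\nu_S$. Any gradient of a convex function that pushes $\mu_S$ to $\nu_S$ equals $\nabla\psi$ $\mu_S$-a.e.*

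*(iii) If $x\in D_\psi$ and $Q\in\mathcal G$, then $Qx\in D_\psi$ and $\nabla\psi(Qx)=Q\nabla\psi(x)$.*

*(iv) For $\mu$-a.e. $x$, every $Q\in\mathcal G$ that minimizes $\|Q^\top x-R(x)\|^2$ satisfies $QR(x)=\nabla\psi(x)$.*

*(v) If some coupling has finite cost, in particular if $\mu$ and $\nu$ have finite second moments, then $\pi$ is the unique minimizer of $\int c\,d\pi'$ over $\pi'\in\Pi(\mu,\nu)$.*

In the language of [8], $R(x)$ is the population rank of $x$, and a minimizer in (iv) is a population sign. Thus $\nabla\psi$ is the signed-rank map, and it is well defined even when the sign is not unique. Part (ii) identifies this map through the symmetrized distributions, and part (i) recovers the rank from it.

### 2.3 Potentials and Their Comparison

**Definition 2.3** (Potential, gap and contact set). A *potential* is an l.s.c., convex, $\mathcal G$-invariant function $\psi:\mathbb R^p\to(-\infty,\infty]$ that is finite somewhere. By invariance, its Legendre transform satisfies
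$$
\psi^*(y):=\sup_z\{z^\top y-\psi(z)\}=\sup_z\{b(z,y)-\psi(z)\}.\tag{2.2}
$$
The *gap* and the *contact set* of $\psi$ are
$$
g_\psi(x,y):=\psi(x)+\psi^*(y)-b(x,y)\in[0,\infty],\qquad\Gamma_\psi:=\{g_\psi=0\}.
$$

The functions $\psi^*$ and $g_\psi$ are l.s.c., hence Borel. The next result (proved in Appendix B.1) needs neither a density nor Assumption 1.

**Proposition 2.1** (Comparison principle). *Let $\mu,\nu$ be arbitrary Borel probability measures on $\mathbb R^p$, and let $\pi,\pi'\in\Pi(\mu,\nu)$. Suppose $\pi(\Gamma_\psi)=1$ for a potential $\psi$. Then $\pi'(\Gamma_\psi)=1$ in each of the following cases:*

*(a) $\pi'(\Gamma_\varphi)=1$ for some potential $\varphi$;*

*(b) $\int c\,d\pi'$ is finite and does not exceed $\int c\,d\pi$.*

**Remark 2.1** (On the proof of Theorem 2.1). The term $b$ cancels in $g_\varphi-g_\psi$, leaving a function of $x$ plus a function of $y$. In case (a) this sum is nonnegative under $\pi$ and nonpositive under $\pi'$. Since the two couplings have the same marginals, the sum is forced to vanish. Hence all cyclically monotone couplings lie on one contact set, and it remains only to see that this set carries a single coupling.

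## Appendix A. Some Discussions

### A.1 Absolute Continuity with Respect to the Symmetrized Law

Our proof does not use the relation $\mu\ll\mu_S$ of [8, Lemma B.3], but other arguments in [8] do. The justification given there takes a density to be positive almost everywhere on the support of its measure. This can fail: consider the uniform law on a dense open subset of $[0,1]$ of measure $1/2$.

The lemma is nevertheless true. If $f$ is a Borel density of $\mu$, then $\mu_S$ has the invariant density $\bar f(x)=\mathbb E f(S^\top x)$. The set $N=\{\bar f=0\}$ is invariant, so $\mu(N)=\mu_S(N)=0$. If $\mu_S(A)=0$, then $A\setminus N$ is Lebesgue null, and hence $\mu(A)=0$.

### A.2 Where the Density Is Used

The density of $\mu$ enters the proof only to show that $\{\psi<\infty\}\setminus D_\psi$ is $\mu$-null for a potential $\psi$. When $\mathcal G=\mathrm O(p)$, potentials are radial, so this set lies in countably many spheres about the origin (allowing radius zero). For spherical symmetry, Theorem 2.1 therefore holds as soon as $\|X\|$ has no atoms.

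## Appendix B. Proofs

### B.1 Proof of Proposition 2.1

We begin with a form of Simons's observation [15].

**Lemma B.1.** *Let $\pi,\pi'\in\Pi(\mu,\nu)$ and $w(x,y)=u(x)+v(y)$, where $u,v$ are real Borel functions. If $w\ge0$ $\pi$-a.s., then*
$$
\int w\,d\pi+\int w^-\,d\pi'=\int w^+\,d\pi'\quad\text{in }[0,\infty].\tag{B.1}
$$

*Proof.* Let $T_k(t)=\max\{-k,\min\{t,k\}\}$, and set
$$
w_k(x,y):=T_k(u(x))+T_k(v(y))=\int_{-v(y)}^{u(x)}\mathbf 1_{[-k,k]}(t)\,dt,
$$
where the integral is oriented. The second expression shows that $w_k^+\uparrow w^+$ and $w_k^-\uparrow w^-$. The first shows that $\int w_k\,d\pi=\int w_k\,d\pi'$, because each summand is bounded and depends on one variable. So (B.1) holds with $w_k$ in place of $w$. Monotone convergence in each of the three terms finishes the proof. ∎

We now prove the proposition. Since $\pi(\Gamma_\psi)=1$, the function $\psi$ is finite $\mu$-a.e. and $\psi^*$ is finite $\nu$-a.e. In case (a) the same holds for $\varphi$ and $\varphi^*$. We set the functions $u,v$ below to zero on these exceptional sets. The resulting identities for $w$ hold almost surely under both couplings.

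*Case (a).* Take $u=\varphi-\psi$ and $v=\varphi^*-\psi^*$, so that $w=g_\varphi-g_\psi$. Then $w=g_\varphi\ge0$ $\pi$-a.s., and $w=-g_\psi\le0$ $\pi'$-a.s. The right side of (B.1) is zero, so $\int g_\psi\,d\pi'=\int w^-\,d\pi'=0$.

*Case (b).* Take $u=\|\cdot\|^2-2\psi$ and $v=\|\cdot\|^2-2\psi^*$, so that $w=c-2g_\psi$. Then $w=c\ge0$ $\pi$-a.s. Since $w^+\le c$, all terms in (B.1) are finite, and it reads
$$
\int c\,d\pi=\int c\,d\pi'-2\int g_\psi\,d\pi'.
$$
As $\int c\,d\pi'\le\int c\,d\pi$, we again get $\int g_\psi\,d\pi'=0$. ∎

### B.2 Proof of Theorem 2.1

By inner regularity of $\nu$, we may shrink $B$ to a countable union of compact sets $K_j$. This only restricts $q$. For closed $F$, the set $q^{-1}(F)=\bigcup_j\mathcal G(K_j\cap F)$ is a countable union of compact sets. Hence $\mathcal GB$ and $q$ are Borel.

**Existence, (i) and (iv).** Propositions C.1 and C.2 give a coupling $\pi\in\Pi(\mu,\nu)$ with $c$-cyclically monotone support, and a potential $\psi$ with $\pi(\Gamma_\psi)=1$. Then $\psi$ is finite $\mu$-a.e., so $\mu(D_\psi)=1$ by (F2). Put $R(x):=q(\nabla\psi(x))$ when $x\in D_\psi$ and $\nabla\psi(x)\in\mathcal GB$, and $R(x):=0$ otherwise. This is a Borel map.

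Let $(x,y)\in\Gamma_\psi\cap(D_\psi\times B)$, and let $Q\in\mathcal G$ be any matrix with $x^\top Qy=b(x,y)$. By (2.2),
$$
\psi(z)-z^\top Qy\ \ge\ \psi(z)-b(z,y)\ \ge\ -\psi^*(y)\qquad\text{for all }z,
$$
with equality throughout at $z=x$. The left side is therefore minimal at $x$, and its gradient vanishes there. Thus
$$
\nabla\psi(x)=Qy,\qquad\text{and so}\qquad y=q(\nabla\psi(x))=R(x).\tag{B.2}
$$
Every coupling of $\mu$ and $\nu$ gives full mass to $D_\psi\times B$. By (B.2), every coupling concentrated on $\Gamma_\psi$ is the law of $(X,R(X))$. That is,
$$
\pi=(\mathrm{id},R)\#\mu\ \text{ is the only element of }\Pi(\mu,\nu)\text{ concentrated on }\Gamma_\psi.\tag{B.3}
$$
Since (B.2) holds for $\pi$-a.e. $(x,y)$, it also proves (i) and (iv).

**Uniqueness and (v).** Suppose $\pi'\in\Pi(\mu,\nu)$ has $c$-cyclically monotone support. By Proposition C.2, it is concentrated on the contact set of some potential. Proposition 2.1(a) and (B.3) give $\pi'=\pi$. If $\pi$ is also the law of $(X,R'(X))$, then $R'(X)=R(X)$ a.s., because $\pi$ is concentrated on the graph of $R$.

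By Proposition 2.1(b) and (B.3), every coupling $\pi'\ne\pi$ of finite cost satisfies $\int c\,d\pi'>\int c\,d\pi$. This proves (v). Under finite second moments all couplings have finite cost, since $c(x,y)\le2\|x\|^2+2\|y\|^2$.

**Parts (iii) and (ii).** Part (iii) is the chain rule applied to $\psi=\psi\circ Q^\top$ at the point $Qx$. It shows that, almost surely, $SX\in D_\psi$ and $\nabla\psi(SX)=S\nabla\psi(X)$.

For $\mu$-a.e. fixed $x$, part (iv) gives $\nabla\psi(x)=QR(x)$ for some $Q\in\mathcal G$. Since $SQ$ has the same law as $S$, the vectors $S\nabla\psi(x)$ and $SR(x)$ have the same law. Integrating over $x$ yields
$$
\nabla\psi(SX)\overset d=SR(X)\sim\nu_S.
$$

Finally, let $\varphi$ be a convex function, not necessarily invariant, whose gradient exists $\mu_S$-a.e. and pushes $\mu_S$ to $\nu_S$. By (F2) we may take $\varphi$ to be l.s.c. Then $\psi$ and $\varphi$ are both potentials for the trivial group $\{I\}$, for which $b(x,y)=x^\top y$.

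A convex function lies above its tangent planes, so $\varphi(x)+\varphi^*(\nabla\varphi(x))=x^\top\nabla\varphi(x)$ on $D_\varphi$, and likewise for $\psi$. Hence the couplings $(\mathrm{id},\nabla\psi)\#\mu_S$ and $(\mathrm{id},\nabla\varphi)\#\mu_S$ in $\Pi(\mu_S,\nu_S)$ are concentrated on the respective contact sets for $\{I\}$. Proposition 2.1(a), applied with this group, gives
$$
\psi(x)+\psi^*(\nabla\varphi(x))=x^\top\nabla\varphi(x)\qquad\text{for }\mu_S\text{-a.e. }x.
$$
For such $x$, the function $z\mapsto\psi(z)-z^\top\nabla\varphi(x)$ is minimal at $z=x$. Since $\mu_S(D_\psi)=1$, we conclude that $\nabla\psi=\nabla\varphi$ $\mu_S$-a.e. ∎

## Appendix C. Some Auxiliary Results

Both results are classical [10, 12, 13]. We prove them to keep the paper self-contained.

**Proposition C.1.** *For any Borel probability measures $\mu,\nu$ on $\mathbb R^p$, some $\pi\in\Pi(\mu,\nu)$ has $c$-cyclically monotone support.*

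*Proof.* By (F1), choose measures $n^{-1}\sum_i\delta_{x_i}\to\mu$ and $n^{-1}\sum_i\delta_{y_i}\to\nu$. For each $n$, let the permutation $\sigma_n$ maximize $\sum_{i=1}^n b(x_i,y_{\sigma_n(i)})$, and put $\pi_n=n^{-1}\sum_i\delta_{(x_i,y_{\sigma_n(i)})}$. Every list of distinct points of $\operatorname{supp}\pi_n$ satisfies (2.1), since otherwise a cyclic reassignment would increase the sum.

The marginals of $\pi_n$ are tight, so along a subsequence $\pi_n$ converges weakly to some $\pi\in\Pi(\mu,\nu)$. An open set of positive $\pi$-measure eventually has positive $\pi_n$-measure. Thus every list of distinct points of $\operatorname{supp}\pi$ is a limit of such lists in $\operatorname{supp}\pi_n$, and it satisfies (2.1) by continuity of $b$. A list with a repeated point splits at the repetition into two shorter cycles, so (2.1) follows for all lists by induction. ∎

**Proposition C.2.** *Every nonempty $c$-cyclically monotone set $\Gamma$ lies in the contact set of a potential.*

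*Proof.* Fix $(x_0,y_0)\in\Gamma$ and define
$$
\psi(z):=\sup\ \sum_{i=0}^m\big[b(x_{i+1},y_i)-b(x_i,y_i)\big],\qquad x_{m+1}:=z.
$$
The supremum runs over all $m\ge0$ and all lists $(x_1,y_1),\dots,(x_m,y_m)$ in $\Gamma$. Each sum is a real, continuous, convex, invariant function of $z$. Hence $\psi$ is l.s.c., convex and invariant, with values in $(-\infty,\infty]$. Applying (2.1) to the reversed list $(x_m,y_m),\dots,(x_0,y_0)$ gives $\psi(x_0)\le0$. So $\psi$ is a potential.

Let $(x,y)\in\Gamma$. Appending this pair to an arbitrary list and taking the supremum gives
$$
\psi(z)\ge\psi(x)+b(z,y)-b(x,y)\qquad\text{for all }z.
$$
The choice $z=x_0$ shows that $\psi(x)$ is finite. The inequality then says that $b(z,y)-\psi(z)$ is maximal at $z=x$. By (2.2), $g_\psi(x,y)=0$. ∎

## References

[1] Aleksandrov, A. D. (1942). Existence and uniqueness of a convex surface with a given integral curvature. *C. R. (Doklady) Acad. Sci. URSS*, 35:131–134.

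[2] Beiglböck, M. and Schachermayer, W. (2011). Duality for Borel measurable cost functions. *Trans. Amer. Math. Soc.*, 363:4203–4224. Numbering as in arXiv:0807.1468.

[3] Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press.

[4] Figalli, A. (2007). Existence, uniqueness, and regularity of optimal transport maps. *SIAM J. Math. Anal.*, 39:126–137.

[5] Galaz-García, F., Kell, M., Mondino, A., and Sosa, G. (2017). On quotients of spaces with Ricci curvature bounded below. arXiv:1704.05428.

[6] Gomes, A. M. de Sá and Rodrigues, C. S. (2023). Displacement convexity of invariant measures and curvature bounds of isometric actions. arXiv:2310.15332.

[7] Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.*, 49:1139–1165.

[8] Huang, Z. and Sen, B. (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839.

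[9] Huang, Z. and Sen, B. (2025). Multivariate distribution-free nonparametric testing: generalizing Wilcoxon's tests via optimal transport. arXiv:2503.12236.

[10] McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 80:309–323.

[11] Reber, A., Sabourin, A., Segers, J., and de Valk, C. (2026). Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491.

[12] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[13] Rüschendorf, L. (1996). On $c$-optimal random variables. *Statist. Probab. Lett.*, 27:267–270.

[14] Schachermayer, W. and Teichmann, J. (2009). Characterization of optimal transport plans for the Monge–Kantorovich problem. *Proc. Amer. Math. Soc.*, 137:519–529.

[15] Simons, G. (1977). An unexpected expectation. *Ann. Probab.*, 5:157–158.

[16] Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

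[17] Wilcoxon, F. (1945). Individual comparisons by ranking methods. *Biometrics Bull.*, 1:80–83.
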